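\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ba}{\mathcal{B}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\e}{\varepsilon}
\newcommand{\D}{\Delta}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Slow-Fast Hodgkin-Huxley Model with Skewed Channel Noise: Sharp Total Variation Threshold for the Central Limit Theorem and the Langevin Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \cite{GT2}, Genadot and Thieullen derived a central limit theorem and a Langevin approximation for a spatial Hodgkin-Huxley model whose ion channels switch at rates of order $1/\e$. We determine on how many Fourier modes of the potential, at a fixed time, these approximations hold in total variation. We treat the fully coupled model in the all-fast case, with smooth rates and mollified channels of generic width. Assume that at the time of observation the noise of every channel is non-degenerate, and that the noise of one channel is skewed. Then, for both approximations, the distance on the first $p$ modes tends to $0$ if and only if $\e p^3\log(1/\e)\to0$, and it tends to $1$ if $\e p^3\log(1/\e)\to\infty$. Corrections of order $\sqrt\e$ to the drift and diffusion coefficients of the channel currents cannot raise this threshold.
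\end{abstract}

\section{Introduction}

In \cite{GT1,GT2}, Genadot and Thieullen studied the potential $u^\e$ along a nerve fiber carrying finitely many ion channels which switch at rates of order $1/\e$. This model is a Piecewise Deterministic Markov Process (PDMP) in infinite dimension. They obtained an averaged limit $u$, a central limit theorem for $(u^\e-u)/\sqrt\e$, and a Langevin approximation in which white noise replaces the channel noise. Convergence in law in a Hilbert space says nothing on the law of the high Fourier modes, since these modes are small. In the present paper we ask down to which spatial scale the two approximations are accurate for \emph{all} events, that is, in total variation. We prove a lower bound and show that it is attained.

The model goes back to \cite{Austin} and was constructed as a PDMP in \cite{BR}. Its limits for a large number of channels are studied in \cite{RTW,RT}, and quantitative averaging estimates are given in \cite{G}. For the fluctuations of slow-fast PDMPs in finite dimension, see \cite{PTW}. To our knowledge, no bound in total variation, from above or from below, is known for the fluctuations of the slow-fast spatial model.

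The closest results concern the replacement of small jumps by Gaussian noise. Convergence in law for the heat equation with L\'evy noise is treated in \cite{CD}, and total variation bounds for jump equations in fixed dimension in \cite{BQ}. Carpentier, Duval and Mariucci \cite{CDM} give matching bounds for a growing number of independent, equally spaced increments of a L\'evy process. A transition in total variation also occurs for Wishart matrices \cite{BG}. In these last two works a cubic statistic detects the lack of Gaussianity, and we borrow that idea. In our problem no increment is observed, the observations are strongly dependent, and the noise is coupled to the solution.

The relaxation time of the $p$-th mode is long compared with $\e$ as long as $p\ll\e^{-1/2}$, so one could expect a threshold at $\e^{-1/2}$. For non-degenerate and skewed channel noise, in the setting described below, the threshold is in fact
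\[
p\asymp\big(\e\log(1/\e)\big)^{-1/3}.
\]
The heuristic reason is as follows. Linear combinations of the first $p$ modes at time $T$ recover the current of each channel on successive time windows before $T$, and the $j$-th window has length of order $j/p^3$. The current integrated over a window of length $h$ has skewness of order $\sqrt{\e/h}$. The squares of these skewnesses add up to $\e p^3\sum_j 1/j$.

The plan is the following. Sections \ref{Not} to \ref{Sing} fix the notations, the model and its two approximations. Section \ref{Main} states the results. After some estimates on the currents (Section \ref{Cur}), we prove the lower bounds in Sections \ref{Loc} and \ref{Low}, and the upper bound in Sections \ref{Mun} to \ref{Up}. Section \ref{Ex} treats the Morris-Lecar model.

\subsection{Notations}\label{Not}

Let $H=L^2(0,1)$, with scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$. The Dirichlet Laplacian $\D$ has eigenfunctions $e_k=\sqrt2\sin(k\pi\cdot)$ and eigenvalues $-\lambda_k=-(k\pi)^2$. The orthogonal projection on the span of $e_1,\dots,e_p$ is $\Pi_p$. We write $|\cdot|$ for the Euclidean norm of a vector and for the Hilbert-Schmidt norm of a matrix or tensor, and $\langle x\rangle=1+|x|$. The positive constants $c,C$ may change from line to line. They never depend on $\e$ or $p$.

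The total variation distance between the laws of $U$ and $V$ is $\dtv(U,V)\in[0,1]$. It does not increase when the same map is applied to $U$ and $V$, and it is lower semicontinuous for convergence in law. We use two further facts, which do not depend on the dimension. The first is Bessel's inequality: for vectors $a_j$ and tensors $V_j$,
\begin{equation}\label{Bessel}
\sum_j a_ja_j^T\leq\Id\quad\Longrightarrow\quad\Big|\sum_j a_j\otimes V_j\Big|^2\leq\sum_j|V_j|^2,
\end{equation}
and likewise for integrals. The second follows from Pinsker's inequality:
\begin{equation}\label{Gauss}
\Sigma\geq c\,\Id\quad\Longrightarrow\quad\dtv\big(\NN(m,\Sigma'),\NN(0,\Sigma)\big)\leq C\big(|m|+|\Sigma'-\Sigma|\big).
\end{equation}

\subsection{The model}\label{Mod}

We work with the all-fast model with mollifier of \cite{GT2}, for which both approximations are defined. There are $N$ channels at distinct points $x_1,\dots,x_N$ of $]0,1[$. Channel $i$ acts through
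\[
\phi_i(x)=\frac1\kappa M\Big(\frac{x-x_i}\kappa\Big),\qquad M(x)=e^{-1/(1-x^2)}1_{]-1,1[}(x),
\]
where $\kappa>0$ is fixed and each $\phi_i$ is supported in $]0,1[$. Since $M$ is even,
\[
(\phi_i,e_k)=m_k\,e_k(x_i),\qquad m_k=\int M(x)\cos(k\pi\kappa x)\,dx.
\]
We call $\kappa$ \emph{generic} if $m_k\neq0$ for all $k$. This excludes at most countably many values.

The state $\xi$ of a channel belongs to a finite set $E$. At local potential $y$, the channel carries the current $g(y,\xi)=c_\xi(v_\xi-y)$. Given $u_0\in H$, initial channel states and an input $I\in H$, the potential solves
\begin{equation}\label{dyn}
\partial_tu^\e_t=\D u^\e_t+I+\frac1N\sum_{i=1}^N g\big(y^\e_i(t),r^\e_i(t)\big)\phi_i,\qquad y^\e_i(t)=(u^\e_t,\phi_i).
\end{equation}
The state $r_i^\e$ jumps from $\xi$ to $\xi'$ at rate $\alpha_{\xi\xi'}(y^\e_i(t))/\e$, and two channels never jump together. Each $\alpha_{\xi\xi'}$ is either identically zero or bounded between two positive constants. We assume throughout that the rates are smooth and that the generator $\Ba(y)$ with rates $\alpha_{\xi\xi'}(y)$ is irreducible. The time $T>0$ is fixed.

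\subsection{Averaging and previous fluctuation results}\label{Sing}

Let $\mu(y)$ be the invariant law of $\Ba(y)$, let $\bar g(y)$ be the mean of $g(y,\cdot)$ under $\mu(y)$, and put $\tilde g=g-\bar g$. Let $\Phi(y,\cdot)$ be the centered solution of $\Ba(y)\Phi=-\tilde g$. If $r$ is a stationary chain with generator $\Ba(y)$ and $\eta_t=\tilde g(y,r_t)$, we set
\[
\sigma^2(y)=\int_\R\EE(\eta_0\eta_v)\,dv,\qquad\gamma(y)=\int_{\R^2}\EE(\eta_0\eta_v\eta_w)\,dv\,dw.
\]
These are the variance and the third cumulant, per unit time, of the charge passed by a channel held at potential $y$. One has
\begin{equation}\label{sig}
\sigma^2(y)=2\sum_\xi\mu(y)(\xi)\,(\tilde g\Phi)(y,\xi)=\sum_{\xi,\xi'}\mu(y)(\xi)\,\alpha_{\xi\xi'}(y)\big(\Phi(y,\xi')-\Phi(y,\xi)\big)^2.
\end{equation}
Hence $\sigma(y)>0$ unless $g(y,\cdot)$ is constant. The functions $\bar g$ and $\sigma$ are locally Lipschitz and have at most linear growth.

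The averaged potential $u$, the Gaussian fluctuation $z$ and the Langevin approximation $\tilde u^\e$ start from $u_0$, $0$ and $u_0$. They solve
\begin{align*}
\partial_tu&=\D u+I+\frac1N\sum_i\bar g(y_i)\phi_i,&y_i(t)&=(u_t,\phi_i),\\
dz&=\D z\,dt+\frac1N\sum_i\phi_i\big[\bar g'(y_i)\zeta_i\,dt+\sigma(y_i)\,dW_i\big],&\zeta_i(t)&=(z_t,\phi_i),\\
d\tilde u^\e&=(\D\tilde u^\e+I)\,dt+\frac1N\sum_i\phi_i\big[\bar g(\tilde y^\e_i)\,dt+\sqrt\e\,\sigma(\tilde y_i^\e)\,dW_i\big],&\tilde y^\e_i(t)&=(\tilde u^\e_t,\phi_i),
\end{align*}
where the $W_i$ are independent Brownian motions. The factor $2$ in (\ref{sig}) is the normalization given by the martingale problem of \cite{GT2}. Put
\[
z^\e=\frac{u^\e-u}{\sqrt\e},\qquad\tilde z^\e=\frac{\tilde u^\e-u}{\sqrt\e},\qquad\zeta^\e_i=(z^\e,\phi_i).
\]
The results of \cite{GT2} state that $z^\e$ converges in law to $z$ and that $\tilde u^\e$ converges to $u$ in mean square. The form of these facts that we need is proved in Proposition \ref{weak}.

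\section{Main results}\label{Main}

Let $p=p(\e)\geq1$ be an integer. All limits are taken as $\e\to0$. We study
\[
D_\e(p)=\dtv(\Pi_pz^\e_T,\Pi_pz_T),\qquad\tilde D_\e(p)=\dtv(\Pi_pu^\e_T,\Pi_p\tilde u^\e_T)=\dtv(\Pi_pz^\e_T,\Pi_p\tilde z^\e_T).
\]
The lower bound applies to a wider class. We call \emph{diffusion approximation} any family $\hat z^\e$ with $\hat z^\e_0=0$ and
\[
d\hat z^\e=\D\hat z^\e dt+\frac1N\sum_i\phi_i\,d\hat X^\e_i,\qquad d\hat X^\e_i=b^\e_i\,dt+s^\e_i\,dW_i,
\]
whose coefficients are progressively measurable and satisfy
\[
\sup_{\e,i,\,t\leq T}\EE\Big(b_i^\e(t)^2+\e^{-1}\big(s_i^\e(t)-\sigma(y_i(t))\big)^2\Big)<\infty.
\]
Both $z$ and $\tilde z^\e$ are diffusion approximations. The class also allows arbitrary adapted corrections of order $\sqrt\e$ to $\bar g$ and $\sigma$ in the Langevin equation.

\begin{theorem}\label{thm:low}
Let $\kappa$ be generic and let $\hat z^\e$ be a diffusion approximation.
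\begin{enumerate}
\item[(a)] Assume that $\gamma(y_i(T))\neq0$ for some $i$. There is $c>0$, depending only on the model and on $T$, such that if $\liminf\e p^3\log(1/\e)\geq\Theta$ with $\Theta\in]0,\infty[$, then
\[
\liminf\dtv(\Pi_pz^\e_T,\Pi_p\hat z^\e_T)\geq\frac{c\Theta}{1+c\Theta}.
\]
\item[(b)] Assume only that $\sigma(y_i(T))>0$ for some $i$. If $\e p^3\to\infty$, then $\dtv(\Pi_pz^\e_T,\Pi_p\hat z^\e_T)\to1$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:up}
Assume that $\sigma(y_i(T))>0$ for every $i$. If $\e p^3\log(1/\e)\to0$, then $D_\e(p)\to0$ and $\tilde D_\e(p)\to0$.
\end{theorem}

\noindent Both theorems hold along any sequence $\e\to0$. Together they give the threshold.

\begin{corollary}\label{cor}
Let $\kappa$ be generic, $\sigma(y_i(T))>0$ for every $i$, and $\gamma(y_i(T))\neq0$ for some $i$. Then
\[
D_\e(p)\to0\iff\tilde D_\e(p)\to0\iff\e p^3\log(1/\e)\to0,
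\]
and both distances tend to $1$ if $\e p^3\log(1/\e)\to\infty$.
\end{corollary}

\noindent If all the $\gamma(y_i(T))$ vanish and the other assumptions hold, the theorems place the threshold between $(\e\log(1/\e))^{-1/3}$ and $\e^{-1/3}$. We do not close this gap. We also do not treat Dirac channels or several classes of fast states. The statements concern exact laws, and we do not claim that the tests behind Theorem \ref{thm:low} withstand measurement noise.

\section{Proofs}

\subsection{The fluctuations of the currents}\label{Cur}

Each of $z^\e,\tilde z^\e,z$ solves an equation $dz=\D z\,dt+\frac1N\sum_i\phi_i\,dX_i$, driven respectively by
\begin{align*}
dX^\e_i&=\e^{-1/2}\big[g(y^\e_i,r^\e_i)-\bar g(y_i)\big]dt,\\
d\tilde X^\e_i&=\e^{-1/2}\big[\bar g(\tilde y^\e_i)-\bar g(y_i)\big]dt+\sigma(\tilde y_i^\e)\,dW_i,\\
dX_i&=\bar g'(y_i)\zeta_i\,dt+\sigma(y_i)\,dW_i.
\end{align*}
These processes start from $0$. For a scalar function $f$ we write $X_i(f)=\int_0^Tf(T-t)\,dX_i(t)$, and for $f\in L^2([0,T],\R^N)$ we write $X(f)=\sum_iX_i(f_i)$. The same notation is used for $X^\e,\tilde X^\e,\hat X^\e$. In all four cases,
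\begin{equation}\label{modes}
(z_T,e_k)=\frac{m_k}N\sum_ie_k(x_i)\,X_i(e^{-\lambda_k\cdot}).
\end{equation}
By Gronwall's lemma, $\|u^\e_t\|\leq C$ on $[0,T]$, whatever the paths of the channels. Since $\phi_i$ is in the domain of $\D$, it follows that $|y^\e_i|+|\dot y^\e_i|\leq C$. The same holds for $y_i$.

\begin{lemma}\label{mix}
Let $r$ jump at rates $\alpha_{\xi\xi'}(y_t)/\e$ in a filtration $(\FF_t)$, where $y$ is adapted and Lipschitz with $|y|+|\dot y|\leq C$. Let $\psi(y,\cdot)$ be smooth in $y$ and centered under $\mu(y)$, and put $\Psi(v,y,\cdot)=e^{v\Ba(y)}\psi(y,\cdot)$. Then $|\Psi(v,y_t,\cdot)|\leq Ce^{-cv}$ and, for $s\leq t$,
\begin{equation}\label{cond}
\EE\big(\psi(y_t,r_t)\,|\,\FF_s\big)=\Psi\big((t-s)/\e,y_s,r_s\big)+O(\e).
\end{equation}
For every deterministic $f$,
\begin{equation}\label{var}
\EE\Big|\e^{-1/2}\int_0^Tf(t)\psi(y_t,r_t)\,dt\Big|^2\leq C\int_0^T|f|^2.
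\end{equation}
\end{lemma}

\begin{proof}
We have $\Psi=e^{v(\Ba(y)-\mathbf 1\mu(y))}\psi$. The matrix $\Ba(y)-\mathbf 1\mu(y)$ is smooth in $y$ and its spectrum lies in the open left half-plane. Thus $|\Psi|+|\partial_y\Psi|\leq Ce^{-cv}$ for $y$ in a compact set. The drift of $\tau\mapsto\Psi((t-\tau)/\e,y_\tau,r_\tau)$ is $\dot y_\tau\partial_y\Psi$, whose integral is $O(\e)$. This gives (\ref{cond}). Consequently $|\EE\,\psi(y_s,r_s)\psi(y_t,r_t)|\leq C(e^{-c|t-s|/\e}+\e)$, and (\ref{var}) follows from Schur's test.
\end{proof}

\begin{proposition}\label{weak}
We have $\EE\sup_{t\leq T}\|z^\e_t\|^2\leq C$. For $f\in L^2([0,T],\R^N)$, we have $\EE X^\e(f)^2\leq C\|f\|_{L^2}^2$, and $X^\e(f)$ converges in law to $X(f)$. The same holds for $\tilde z^\e,\tilde X^\e$. Moreover $z$ and $\tilde z^\e$ are diffusion approximations.
\end{proposition}

\begin{proof}
The map $t\mapsto e^{t\D}\phi_i$ is $\mathcal C^1$ with values in $H$. An integration by parts in the mild formula shows that $z^\e$ is a linear function of $X^\e$ with $\|z^\e_t\|\leq C\sup_{s\leq t}|X^\e(s)|$. Write
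\[
X^\e_i(t)=\Xi^\e_i(t)+\int_0^tb^\e_i\zeta^\e_i\,ds,\qquad\Xi_i^\e(t)=\e^{-1/2}\int_0^t\tilde g(y^\e_i,r^\e_i)\,ds,
\]
where $b^\e_i$ is the mean of $\bar g'$ between $y_i$ and $y_i^\e$. Dynkin's formula for $\sqrt\e\,\Phi(y^\e_i,r^\e_i)$ shows that the $\Xi^\e_i$ differ by $O(\sqrt\e)$ from orthogonal martingales with jumps $O(\sqrt\e)$ and brackets
\[
\int_0^t\sum_{\xi'}\alpha_{r^\e_i\xi'}(y^\e_i)\big(\Phi(y_i^\e,\xi')-\Phi(y_i^\e,r^\e_i)\big)^2ds.
\]
The inequalities of Doob and Gronwall give the bound on $z^\e$. With (\ref{var}), we get the bound on $X^\e(f)$.

By (\ref{sig}) and (\ref{var}), the brackets converge to $\int_0^t\sigma^2(y_i)ds$. The martingale central limit theorem shows that $\Xi^\e$ converges in law to $(\int\sigma(y_i)dW_i)_i$ for the uniform norm. Also $b^\e_i\to\bar g'(y_i)$ uniformly in probability. The solution of the linear equation above depends continuously on $(\Xi^\e,b^\e)$, so $X^\e$ converges in law to $X$. This gives the convergence of $X^\e(f)$ for $f$ of class $\mathcal C^1$, and then for all $f$ by density.

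For the Langevin equation, $|\bar g(y')-\bar g(y)|+|\sigma(y')-\sigma(y)|\leq C|y'-y|$ for $y$ in a compact set and all real $y'$. The same argument applies with $\Xi^\e_i=\int\sigma(\tilde y_i^\e)dW_i$. The last assertion follows from this inequality and the moment bounds.
\end{proof}

\subsection{What the first modes reveal}\label{Loc}

Let $V_p\subset L^2([0,T],\R^N)$ be spanned by the functions $s\mapsto e^{-\lambda_ks}(e_k(x_j))_{j\leq N}$, $k\leq p$. Suppose that $\kappa$ is generic and $f\in V_p$. By (\ref{modes}), $X^\e(f)$ is a linear function of $\Pi_pz^\e_T$, and $\hat X^\e(f)$ is the same function of $\Pi_p\hat z^\e_T$. We show that $V_p$ almost contains rapidly oscillating functions carried by a single channel. Let $(\mathbf e_i)$ be the canonical basis of $\R^N$.

\begin{proposition}\label{loc}
There is $c_*>0$ such that, for $p$ large, every $i$ and every real $\theta$ with $\theta^2\leq c_*p^3$, the function $s\mapsto e^{-p^2s}\cos(\theta\sqrt s)\,\mathbf e_i$ is at distance at most $e^{-c_*p}$ from $V_p$.
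\end{proposition}

\begin{proof}
We complexify the spaces. Choose $d>0$ such that the intervals $[x_j-4d,x_j+4d]$ are disjoint and contained in $[0,1]$. Let $n=\lfloor dp/8\rfloor$. We use the classical Ehrenpreis cut-off $\chi$, obtained by convolving $1_{[-2d,2d]}$ $n$ times with the uniform density on $[-d/n,d/n]$. It takes values in $[0,1]$, equals $1$ on $[-d,d]$ and vanishes outside $[-3d,3d]$. Its Fourier transform is a product of cardinal sines, so for complex $w$
\begin{equation}\label{cut}
|\hat\chi(w)|\leq\frac2{|w|}\Big(\frac p{8|w|}\Big)^ne^{|\mathrm{Im}\,w|}.
\end{equation}
Let $\omega\in\mathbb C$ with $|\omega-p|\leq\nu p$, where $\nu\in]0,1/10]$ is chosen below. Until then the constants do not depend on $\nu$. Put
\[
\psi(x)=\chi(x-x_i)\cos\big(\omega(x-x_i)\big),\qquad v(s,\cdot)=e^{s\D}\psi.
\]
Then $|v|\leq e^{\nu p}$. The coefficient $(\psi,e_k)$ is a combination, with bounded weights, of the numbers $\hat\chi(\pm\omega\pm k\pi)$. If $k\pi\notin[p/4,2p]$, these arguments have modulus at least $p/2$. Thus (\ref{cut}) gives
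\begin{equation}\label{band}
\sum_{k\pi\notin[p/4,2p]}|(\psi,e_k)|\leq Ce^{\nu p}4^{-n}.
\end{equation}
In particular $(v(\cdot,x_j))_j$ is within $Ce^{\nu p-cp}$ of $V_p$. We claim that
\begin{equation}\label{iso}
|v(s,x_j)-\delta_{ij}e^{-\omega^2s}|\leq Ce^{\nu p-cp},\qquad s\geq0.
\end{equation}
For $s\geq1/p$ each of the two terms satisfies this bound. Indeed, we have (\ref{band}), the remaining modes have $\lambda_ks\geq p/16$, and $\mathrm{Re}\,\omega^2\geq p^2/2$. For $s\leq1/p$, consider $v-\delta_{ij}e^{-\omega^2s}\cos(\omega(x-x_i))$ on $[x_j-d,x_j+d]$. It solves the heat equation with zero initial value, and its boundary values are at most $2e^{\nu p}$ in modulus. Its modulus at $x_j$ is therefore at most $Ce^{\nu p}e^{-d^2/(4s)}$. This proves (\ref{iso}).

Now fix $\nu$ small, and let $P^\perp$ be the projection on $V_p^\perp$. For some $c'>0$ and $p$ large, the holomorphic map $\lambda\mapsto P^\perp(e^{-\lambda s}\mathbf e_i)$ has norm at most $e^{-c'p}$ on the disc $|\lambda-p^2|\leq\nu p^2$. Cauchy's estimates give
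\[
\|P^\perp(s^me^{-p^2s}\mathbf e_i)\|_{L^2}\leq m!\,(\nu p^2)^{-m}e^{-c'p}.
\]
We expand the cosine and use $m!/(2m)!\leq1/m!$ to obtain
\[
\|P^\perp(e^{-p^2s}\cos(\theta\sqrt s)\,\mathbf e_i)\|_{L^2}\leq\exp\Big(\frac{\theta^2}{\nu p^2}-c'p\Big).
\]
The result follows with $c_*=\nu c'/2$.
\end{proof}

\subsection{The lower bounds}\label{Low}

Fix a channel $i$ as in Theorem \ref{thm:low} and put $y_*=y_i(T)$. Fix an even Schwartz function $\varphi\geq0$, not identically zero, with Fourier transform supported in $[-1,1]$. Let $\theta=(c_*p^3)^{1/2}$ and, for integers $j\geq1$,
\[
f_j(s)=\theta j^{-1/2}e^{-p^2s}\big[\varphi(\theta\sqrt s-j)+\varphi(\theta\sqrt s+j)\big]\quad(s\geq0),\qquad f_j(s)=0\quad(s<0).
\]
For every $m$ and $s\geq0$,
\begin{equation}\label{env}
0\leq f_j(s)\leq C_m\,\theta j^{-1/2}\langle\theta\sqrt s-j\rangle^{-m},
\end{equation}
and hence $\|f_j\|_{L^2}\leq C$. The bracket in $f_j$ equals $\frac1\pi\int_{-1}^1\hat\varphi(w)\cos(wj)\cos(w\theta\sqrt s)\,dw$. By Proposition \ref{loc}, the projection $F_j$ of $f_j\mathbf e_i$ on $V_p$ is within $C\theta e^{-c_*p}$ of $f_j\mathbf e_i$. Therefore
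\begin{equation}\label{proj}
\EE|X^\e(F_j)-X^\e_i(f_j)|+\EE|\hat X^\e(F_j)-\hat X^\e_i(f_j)|\leq C\theta e^{-c_*p}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:low}(b)]
We have $\|f_1\|_{L^1}\leq C/\theta$. The currents are bounded, so $|X^\e_i(f_1)|\leq C(\e\theta^2)^{-1/2}\to0$. The measure $f_1^2ds$ converges to a positive multiple of the Dirac mass at $0$. Hence $\hat X^\e_i(f_1)$ converges in law to a non-degenerate Gaussian variable. The two limit laws are mutually singular. We conclude by (\ref{proj}) and lower semicontinuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}(a)]
Let $\ell=\log(1/\e)$. The distance is nondecreasing in $p$, so we may assume that $\e p^3\ell\to\Theta$. Then $\e\theta^2\sim c_*\Theta/\ell\to0$. Below, $j$ and $k$ range over the integers of $[\e^{-1/40},\e^{-1/20}]$, so that $\sum_j1/j\sim\ell/40$. Our statistic is
\[
S\big((w_j)_j\big)=\ell^{-1/2}\sum_jj^{-1/2}w_j^3,
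\]
evaluated at $(X^\e(F_j))_j$ and at $(\hat X^\e(F_j))_j$.

\emph{Step 1: freezing the potential.} Let $h=\e^{4/5}$. Then $\theta\sqrt h\asymp\e^{-1/10}\ell^{-1/2}$. By (\ref{env}), $f_j1_{]h,\infty[}$ is smaller than any power of $\e$ in $L^1$ and in $L^2$. In particular $\|f_j\|_{L^1}\leq C\e^{2/5}$.

Start a chain with generator $\Ba(y_*)/\e$ from $r^\e_i(T-2h)$. Couple it to $r_i^\e$ so that they separate at rate at most $C|y^\e_i-y_*|/\e$. By Proposition \ref{weak}, they separate before time $T$ with probability $O(h/\sqrt\e)=o(1)$. On $[T-h,T]$, the law of the new chain is within $Ce^{-ch/\e}$ of the stationary law. Hence there is a stationary chain $r^\circ$ with generator $\Ba(y_*)/\e$ which agrees with $r^\e_i$ on $[T-h,T]$, on an event $\Omega_\e$ of probability $1-o(1)$. Put
\[
A_j=\e^{-1/2}\int_0^\infty f_j(s)\,\tilde g(y_*,r^\circ_{T-s})\,ds,\qquad B_j=\sigma(y_*)\int_0^Tf_j(T-t)\,dW_i(t).
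\]
On $[T-h,T]$ we have $\EE|y^\e_i-y_*|+|y_i-y_*|\leq C\sqrt\e$. With (\ref{proj}) and the definition of a diffusion approximation, this gives
\[
\EE\big(1_{\Omega_\e}|X^\e(F_j)-A_j|\big)+\EE|\hat X^\e(F_j)-B_j|=O(\e^{2/5}).
\]
By (\ref{env}), $\EE A_j^2+\EE B_j^2\leq C$. Thus, in probability, the sum over $j$ of these errors is $O(\e^{2/5-1/20})$, and $\max_j(A_j^2+B_j^2)=O(\e^{-1/20})$. Our two statistics therefore differ from $S(A)$ and $S(B)$ by terms which tend to $0$ in probability.

\emph{Step 2: the variances.} A joint cumulant of order $m\leq6$ of the variables $\tilde g(y_*,r^\circ_t)$ is at most $Ce^{-c\,\mathrm{diam}/\e}$, where $\mathrm{diam}$ is the diameter of the set of times. Indeed, it vanishes if the two sides of the largest gap are made independent.

We have $|\theta\sqrt s-\theta\sqrt{s'}|\leq(|s-s'|/\e)^{1/2}$ for small $\e$. So the envelopes (\ref{env}) can all be evaluated at the same time, at the cost of a polynomial in $\mathrm{diam}/\e$. Consider a joint cumulant of order $m\in\{2,\dots,6\}$ of copies of $A_j$ and $A_k$ in which both occur, the case $j=k$ being allowed. With $x=\theta\sqrt s$, it is bounded by
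\[
C(\e\theta^2)^{m/2-1}(jk)^{-1/2}\int_0^\infty\langle x-j\rangle^{-4}\langle x-k\rangle^{-4}x\,dx\leq C\langle j-k\rangle^{-2}.
\]
Here we used $x^2\leq jk\langle x-j\rangle\langle x-k\rangle$. The covariance of $A_j^3$ and $A_k^3$ is a sum of products of cumulants, and each product has a factor which links the two cubes. Hence $|\Cov(A_j^3,A_k^3)|\leq C\langle j-k\rangle^{-2}$ and
\[
\mathrm{Var}\,S(A)\leq C\ell^{-1}\sum_j1/j\leq C_1,
\]
where $C_1$ does not depend on $\Theta$. The same argument gives $\mathrm{Var}\,S(B)\leq C_1$.

\emph{Step 3: the means.} Clearly $\EE S(B)=0$. With $\eta$ as in Section \ref{Sing} at $y=y_*$,
\[
\EE A_j^3=\sqrt\e\int_{\R^2}\EE(\eta_0\eta_v\eta_w)\int_\R f_j(s)f_j(s-\e v)f_j(s-\e w)\,ds\,dv\,dw.
\]
Substitute $s=(j^2+2j\tau)/\theta^2$. Uniformly in our range, $j\to\infty$ and $j^2/p\to0$, so $\theta^{-1}j^{1/2}f_j(s)\to\varphi(\tau)$. Since $\langle\tau\rangle\leq\langle\theta\sqrt s-j\rangle^2$, these functions are dominated by $C\langle\tau\rangle^{-2}$ and converge in $L^3(d\tau)$. A shift of $s$ by $\e v$ is a shift of $\tau$ by $\e\theta^2v/(2j)\to0$. By dominated convergence, uniformly in $j$,
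\[
\EE A_j^3=2\Big(\frac{\e\theta^2}j\Big)^{1/2}\Big(\gamma(y_*)\int\varphi^3+o(1)\Big).
\]
Hence $\EE S(A)\to a:=\frac1{20}\gamma(y_*)\sqrt{c_*\Theta}\int\varphi^3$.

\emph{Step 4: conclusion.} The laws of the two statistics are tight. Let $P,Q$ be their limits along a subsequence. They have means $a$ and $0$, and variances at most $C_1$. By the Cauchy-Schwarz inequality,
\[
a^2=\Big(\int(x-\tfrac a2)\,d(P-Q)\Big)^2\leq2\,\dtv(P,Q)\int(x-\tfrac a2)^2d(P+Q)\leq\dtv(P,Q)\,(4C_1+a^2).
\]
Lower semicontinuity ends the proof.
\end{proof}

\subsection{Sums of exponentials}\label{Mun}

For Theorem \ref{thm:up} we must show that the first $p$ modes see no finer detail than the functions $f_j$ do. Fix $\delta\in]0,1]$. Let $L_1,L_2,\dots$ be obtained from $(e^{-\lambda_ks})_{k\geq1}$ by the Gram-Schmidt process in $L^2(0,\delta)$. These functions are defined for all $s\geq0$. Let $L=(L_1,\dots,L_p)^T$.

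We use the following classical theorem \cite{Sch,FR}: for all $\delta,\nu>0$ there is $C_{\delta,\nu}$ such that every finite sum $f=\sum_kw_ke^{-\lambda_k\cdot}$ satisfies
\begin{equation}\label{FR}
|w_k|\leq C_{\delta,\nu}\,e^{\nu\lambda_k}\|f\|_{L^2(0,\delta)}.
\end{equation}
The first two bounds of the next proposition are known inequalities of Newman type \cite{Ne,BEZ}. The third one produces the logarithm.

\begin{proposition}\label{muntz}
There is $C_\delta$ such that, for all $p$,
\[
\sup_{s\geq0}|L|^2\leq C_\delta p^3,\qquad\int_0^\delta|L'|^2\leq C_\delta p^6,\qquad\int_0^\delta|L|^4\leq C_\delta p^3\log(2p),\qquad\sum_{k\geq1}\int_\delta^\infty L_k^2\leq C_\delta.
\]
\end{proposition}

\begin{proof}
The number $|L(s)|$ is the maximum of $|f(s)|$ over the unit sphere, in $L^2(0,\delta)$, of the span of $L_1,\dots,L_p$. By (\ref{FR}) with $\nu=\delta/2$, it is at most $C_\delta e^{-s}$ for $s\geq\delta$. This gives the last bound.

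Let $K=(K_1,\dots,K_p)^T$ be the Gram-Schmidt basis in $L^2(0,\infty)$. Then $L=GK$ for a matrix $G$ with $GG^T=\int_0^\infty LL^T\leq C_\delta\Id$. It is thus enough to prove the other bounds for $K$.

We have $K'=AK$, where $A$ is triangular with diagonal $(-\lambda_k)$. Put $b=K(0)$ and $\Lambda=\sum_{k\leq p}\lambda_k\asymp p^3$. Integrating $(KK^T)'$ gives $A+A^T=-bb^T$. Therefore
\[
|b|^2=2\Lambda,\qquad\int_0^\infty|K'|^2=|A|^2\leq\tfrac12|A+A^T|^2=2\Lambda^2,\qquad|K(s)|^2=\int_s^\infty(b\cdot K)^2\leq2\Lambda.
\]
The Laplace transform of $b\cdot K$ is $b^T(w-A)^{-1}b=1-B(w)$, where
\[
B(w)=\frac{\det(w-A-bb^T)}{\det(w-A)}=\prod_{k\leq p}\frac{w-\lambda_k}{w+\lambda_k}.
\]
For $\mathrm{Re}\,w\geq0$ we have $|B(w)|\leq1$ and $|B'(w)|\leq2\Lambda/(\mathrm{Im}\,w)^2$. By Plancherel's formula,
\begin{align*}
(1-e^{-1})^2|K(s)|^2&\leq\int_0^\infty(1-e^{-t/s})^2(b\cdot K(t))^2dt=\frac1{2\pi}\int_\R|B(i\omega)-B(s^{-1}+i\omega)|^2d\omega\\
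&\leq\frac1{2\pi}\int_\R\min\Big(2,\frac{2\Lambda}{s\omega^2}\Big)^2d\omega\leq C\sqrt{\Lambda/s}.
\end{align*}
Thus $|K(s)|^4\leq C\min(\Lambda^2,\Lambda/s)$, and the third bound follows by integration.
\end{proof}

\subsection{Three Gaussian comparisons}\label{Comp}

In this section the constants depend neither on the dimension $d$ nor on the number $n$ of variables. The first and third lemmas use integration by parts in the manner of \cite{NN}. The first also uses a change of variables as in \cite{Ra}. The second uses the resampling method of \cite{Ch}.

Let $\rho$ be the probability density proportional to $(1-x^2)^4$ on $[-1,1]$. Its variance is $1/11$.

\begin{lemma}\label{lemA}
Let $U=(U_1,\dots,U_n)$ have independent coordinates with density $\rho$. Let $A$ be a $d\times n$ matrix with columns $b_j$ and $AA^T\geq c\,\Id$. Let $R:[-1,1]^n\to\R^d$ be $l_j$-Lipschitz in its $j$-th variable. Then
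\[
\dtv\big(AU+R(U),\NN(0,\tfrac1{11}AA^T)\big)\leq C\beta,\qquad\beta^2=\sum_j|b_j|^4+\EE|R(U)|^2+\sum_jl_j^2.
\]
\end{lemma}

\begin{proof}
After multiplication by $(AA^T)^{-1/2}$ we may assume that $AA^T=\Id$. We may also assume that $\beta\leq1/2$. Let $q=\log\rho$ and $w(x)=(1-|x|)^{-2}$, so that $|q''|\leq8w$ and $\EE w(U_1)<\infty$. For a Lipschitz vector field $V$ on the cube, put $\nabla^*V=-\sum_j(\partial_jV_j+q'(U_j)V_j)$. Since $\rho$ and $\rho'$ vanish at $\pm1$, integration by parts gives (compare \cite{BBN})
\[
\EE(\nabla F\cdot V)=\EE(F\,\nabla^*V),\qquad\EE(\nabla^*V)^2=\EE\sum_{j,k}\partial_jV_k\,\partial_kV_j-\EE\sum_jq''(U_j)V_j^2.
\]
Suppose that $V$ is $l_j$-Lipschitz in its $j$-th variable. Resampling $U_j$ changes $V_j$ by at most $2l_j$ and makes it independent of $w(U_j)$. Hence
\begin{equation}\label{div}
\EE\sum_jw(U_j)V_j^2+\EE(\nabla^*V)^2\leq C\Big(\EE|V|^2+\sum_jl_j^2\Big).
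\end{equation}

We first remove $R$. Take $V=A^TR$, so that $AU+R(U)=A(U+V(U))$. Since $|\nabla V|\leq\beta\leq1/2$, the map $x\mapsto x+V(x)$ is injective. A change of variables gives
\[
\dtv(U+V(U),U)=\EE(1-J)_+,\qquad J=\det(\Id+\nabla V)\prod_j\frac{\rho(U_j+V_j)}{\rho(U_j)}.
\]
Outside an event of probability at most $C\beta^2$, we have $\sum_jw(U_j)V_j^2\leq1/4$. Then $|V_j|\leq(1-|U_j|)/2$ for all $j$, and Taylor's formula gives
\[
|\log J+\nabla^*V|\leq C\Big(\beta^2+\sum_jw(U_j)V_j^2\Big).
\]
By (\ref{div}), $\EE(1-J)_+\leq C\beta$.

It remains to compare $AU$ with an independent $G\sim\NN(0,\frac1{11}\Id)$. The function $\tau(x)=(1-x^2)/10$ satisfies $\EE(U_1F(U_1))=\EE(\tau(U_1)F'(U_1))$ and $\EE\tau(U_1)=1/11$. Put
\[
\Gamma=\sum_j\big(\tau(U_j)-\tfrac1{11}\big)b_jb_j^T,\qquad Y_t=\sin t\,AU+\cos t\,G.
\]
Let $f$ be smooth and compactly supported, with $|f|\leq1$. Integrating by parts in $G$ and then in $U$, we get
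\[
\frac d{dt}\EE f(Y_t)=\sin t\cos t\,\EE\big(\nabla^2f(Y_t)\cdot\Gamma\big)=11\sin t\,\EE\big(\nabla f(Y_t)\cdot\Gamma G\big)=11\,\EE\big(f(Y_t)\,\nabla^*(A^T\Gamma G)\big).
\]
We apply (\ref{div}) conditionally on $G$. It gives
\[
\EE\big(\nabla^*(A^T\Gamma G)\big)^2\leq C\,\EE\sum_j|b_j|^2(b_j\cdot G)^2\leq C\beta^2.
\]
Integration over $t\in[0,\pi/2]$ ends the proof.
\end{proof}

\begin{lemma}\label{lemB}
Let $\omega_1,\dots,\omega_n$ be independent, let $\xi_0\in E$ be fixed, and let $\xi_j=\Psi_j(\xi_{j-1},\omega_j)\in E$. Assume that each map $\Psi_j(\cdot,\omega_j)$ is constant with probability at least $c$. Let $Y_j$ be a real function of $(\xi_{j-1},\omega_j)$ with $|Y_j|\leq C$. Let $S=\sum_ja_jY_j$, where $a_j\in\R^d$ and $\sum_ja_ja_j^T\leq\Id$. Let $Z$ be an independent centered Gaussian vector with covariance at least $c\,\Id$. Then
\[
\dtv\big(S+Z,\NN(\EE S,\Cov\,S+\Cov\,Z)\big)\leq C\beta,\qquad\beta^2=\sum_j|a_j|^4.
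\]
\end{lemma}

\begin{proof}
We may assume that $\EE S=0$ and $\beta\leq1$. Let $f$ be measurable with $|f|\leq1$, let $G\sim\NN(0,\Cov\,S)$ be independent of the rest, and put $F_t(x)=\EE f(\sqrt t\,x+\sqrt{1-t}\,G+Z)$ for $t\in[0,1]$. The orthogonality of Hermite polynomials gives $|\nabla^mF_t|\leq Ct$ for $m=2,3,4$. Moreover
\[
\frac d{dt}\EE F_t(S)=\frac1{2t}\EE\big(S\cdot\nabla F_t(S)-\Cov\,S\cdot\nabla^2F_t(S)\big).
\]
It is enough to bound the last expectation by $Ct\beta$.

Let $S^{(j)}$ be obtained by replacing $\omega_j$ with an independent copy $\omega'_j$. Put $\D_j=S-S^{(j)}$ and $M_j=\EE(\D_j\,|\,\omega_1,\dots,\omega_j)$. Then $S=\sum_jM_j$, and $M_j$ is orthogonal to every function of $S^{(j)}$. The two chains coincide from the first constant map after index $j$ onwards. So there is $\varrho<1$ such that
\[
M_j=\sum_{k\geq0}m_{jk}\,a_{j+k}\ \text{ with }\ |m_{jk}|\leq C\varrho^k,\qquad|M_j|+\|\D_j\|_{L^4}\leq C\bar a_j,\qquad\bar a_j=\sum_{k\geq0}\varrho^k|a_{j+k}|.
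\]
Here $a_j=0$ for $j>n$. By Young's inequality, $\sum_j\bar a_j^4\leq C\beta^2$. Taylor's formula gives
\begin{align*}
\EE\big(S\cdot\nabla F_t(S)\big)&=\sum_j\EE\big(M_j\cdot(\nabla F_t(S)-\nabla F_t(S-\D_j))\big)\\
&=\EE\big(\nabla^2F_t(S)\cdot T_2\big)-\tfrac12\EE\big(\nabla^3F_t(S)\cdot T_3\big)+O(t\beta^2),
\end{align*}
where $T_2=\sum_jM_j\otimes\D_j$ and $T_3=\sum_jM_j\otimes\D_j\otimes\D_j$. Applying (\ref{Bessel}) for each $k$, we get
\[
\EE|T_3|\leq C\sum_k\varrho^k\Big(\sum_j\EE|\D_j|^4\Big)^{1/2}\leq C\beta.
\]
Finally $\EE T_2=\Cov\,S$. Resampling the pair $(\omega_i,\omega_i')$ leaves $M_j\otimes\D_j$ unchanged if there is a constant map at an index strictly between $i$ and $j$. By H\"older's inequality, the change has $L^2$ norm at most $C\varrho^{|i-j|}\bar a_j^2$, after increasing $\varrho<1$ if necessary. The inequalities of Efron-Stein and Young give
\[
\EE|T_2-\Cov\,S|^2\leq C\sum_i\Big(\sum_j\varrho^{|i-j|}\bar a_j^2\Big)^2\leq C\beta^2.\qedhere
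\]
\end{proof}

On the Wiener space, we write $\mathsf D$ for the Malliavin derivative, $\mathsf D^*$ for its adjoint and $\|\cdot\|_{2,4}$ for the norm of $\mathbb D^{2,4}$, see \cite{Nu}.

\begin{lemma}\label{lemC}
Let $Z=(W(h_k))_{k\leq d}$ be Wiener integrals of orthonormal functions, and let $R\in\mathbb D^{2,4}(\R^d)$. Then $\dtv(Z+R,Z)\leq C\|R\|_{2,4}$.
\end{lemma}

\begin{proof}
We may assume that $\|R\|_{2,4}\leq1$. Let $J_{kl}=(\mathsf DR_k,h_l)$. Let $\psi\in[0,1]$ be a smooth function of $|J|^2$, equal to $1$ if $|J|^2\leq1/8$ and to $0$ if $|J|^2\geq1/4$. Then $\EE(1-\psi)\leq8\,\EE\|\mathsf DR\|^2$. For $t\in[0,1]$, put $V=\psi\sum_l((\Id+tJ)^{-1}R)_l\,h_l$. For $f$ smooth and compactly supported with $|f|\leq1$,
\[
\frac d{dt}\EE\big(\psi f(Z+tR)\big)=\EE\big(\mathsf D[f(Z+tR)],V\big)=\EE\big(f(Z+tR)\,\mathsf D^*V\big).
\]
We have $\|V\|\leq2|R|$ and $\|\mathsf DV\|\leq C(\|\mathsf DR\|+|R|\,\|\mathsf D^2R\|)$. The bound $\EE(\mathsf D^*V)^2\leq\EE\|V\|^2+\EE\|\mathsf DV\|^2$ concludes.
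\end{proof}

\subsection{The upper bound}\label{Up}

We now work under the assumptions of Theorem \ref{thm:up}. Since $\sigma(y_i(T))>0$, the function $g(y_i(T),\cdot)$ is not constant. By irreducibility, it takes different values at the two ends of some allowed transition $\xi_i^0\to\xi_i^1$. Fix $\delta_0\in]0,\min(1,T)]$ such that
\[
|g(y_i(t),\xi_i^0)-g(y_i(t),\xi_i^1)|\geq c,\qquad\sigma(y_i(t))\geq c\qquad(T-\delta_0\leq t\leq T,\ i\leq N).
\]
Let $\delta\leq\delta_0$ and $t_0=T-\delta$. In this section $c$ and $C$ do not depend on $\delta$, and $o(1)$ refers to $\e\to0$ with $\delta$ fixed. By Proposition \ref{muntz},
\begin{equation}\label{small}
\e p+\e\sup|L|^2+\e^2\int_0^\delta|L'|^2+\e\int_0^\delta|L|^4=o(1).
\end{equation}
Write $\mathbf L_t=L(T-t)$. We split the vector $(X^\e_i(L_k))_{i\leq N,k\leq p}$ as $P^\e+Q^\e$, where
\[
P^\e_i=\int_0^{t_0}\mathbf L_t\,dX^\e_i(t),\qquad Q^\e_i=\int_{t_0}^T\mathbf L_t\,dX^\e_i(t).
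\]
We define $\tilde P^\e,\tilde Q^\e$ and $P,Q$ in the same way from $\tilde X^\e$ and $X$. Let $Z\sim\NN(0,\Sigma)$ be independent of all these vectors, where $\Sigma$ is block diagonal with blocks
\[
\Sigma_i=\int_{t_0}^T\sigma^2(y_i(t))\,\mathbf L_t\mathbf L_t^T\,dt.
\]
Note that $c\,\Id\leq\Sigma\leq C\,\Id$.

\begin{proposition}\label{jump}
We have $\dtv(P^\e+Q^\e,P^\e+Z)\leq C\delta^{1/4}+o(1)$.
\end{proposition}

\begin{proof}
\emph{Step 1: decoupling the rates.} After time $t_0$, replace the rates $\alpha_{\xi\xi'}(y^\e_i)/\e$ by $\alpha_{\xi\xi'}(y_i)/\e$, and keep equation (\ref{dyn}). By Girsanov's formula for jump processes, the relative entropy of the old law with respect to the new one is at most
\[
C\e^{-1}\EE\int_{t_0}^T|y^\e-y|^2dt\leq C\delta.
\]
So the change costs $C\sqrt\delta$ in total variation, and we work under the new law from now on. By Proposition \ref{weak}, the event $\sup_t|\zeta^\e(t)|>\delta^{-1/4}$ has probability at most $C\sqrt\delta$ under both laws. Outside this event, $Q^\e=Q^0+R''$, where
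\[
Q^0_i=\e^{-1/2}\int_{t_0}^T\mathbf L_t\,\tilde g(y_i(t),r^\e_i(t))\,dt,\qquad R''_i=-\int_{t_0}^T\mathbf L_t\,c_{r^\e_i(t)}\,[\zeta^\e_i(t)]\,dt,
\]
and $[\cdot]$ is the projection on $[-\delta^{-1/4},\delta^{-1/4}]$. By (\ref{Bessel}), $|R''|\leq C\delta^{1/4}$.

We condition on $\FF_{t_0}$. Then $P^\e$ is fixed and the channels are independent Markov chains. It is enough to prove that $\dtv(Q^0+R'',Z)\leq C\delta^{1/4}+o(1)$, uniformly in the conditioning.

\emph{Step 2: the first two moments.} Fix $i$ and put $\eta_t=\tilde g(y_i(t),r_i^\e(t))$. Let $k_s$ be the covariance function of $\tilde g(y_i(s),\cdot)$ along the stationary chain with generator $\Ba(y_i(s))$. Thus $|k_s(v)|\leq Ce^{-cv}$ and $2\int_0^\infty k_s=\sigma^2(y_i(s))$. We apply (\ref{cond}) between $s$ and $t$, and between $t_0$ and $s$. For $t_0\leq s\leq t$, this gives
\[
|\EE\eta_t|+\big|\EE(\eta_s\eta_t)-k_s((t-s)/\e)\big|\leq Ce^{-c(t-t_0)/\e}+C\e.
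\]
Hence $|\EE Q^0_i|\leq C\sqrt\e(1+\sup|L|)=o(1)$. In the matrix $\EE(Q^0_i\otimes Q^0_i)$, the first error term contributes at most $C\e\sup|L|^2$. The second contributes at most $C\delta$, by (\ref{Bessel}) in each variable. The main term is
\[
\int_0^\infty\!\!\int_{t_0}^Tk_s(v)\,\mathbf L_s\mathbf L_{s+\e v}^T\,ds\,dv
\]
plus its transpose, with $\mathbf L_t=0$ for $t>T$. We have
\[
\|\mathbf L_{\cdot+\e v}-\mathbf L\|_{L^2(t_0,T)}\leq\e v\|L'\|_{L^2(0,\delta)}+\sqrt{\e v}\,\sup|L|.
\]
By (\ref{Bessel}) and (\ref{small}), we conclude that $|\Cov\,Q_i^0-\Sigma_i|\leq C\delta+o(1)$.

\emph{Step 3: blocks.} Cut $[t_0,T]$ into $n=\lceil\delta/\e\rceil$ intervals $I_j=[t_{j-1},t_j]$ of equal length $h\in[\e/2,\e]$. Put
\[
a_j=h^{-1/2}\int_{I_j}\mathbf L_t\,dt,\qquad Y_{ij}=(\e h)^{-1/2}\int_{I_j}\tilde g(y_i(t_j),r_i^\e(t))\,dt,\qquad S_i=\sum_ja_jY_{ij}.
\]
Let $\bar{\mathbf L}$ be equal on each $I_j$ to the mean of $\mathbf L$ on $I_j$. Then
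\begin{equation}\label{osc}
\int_{t_0}^T|\mathbf L-\bar{\mathbf L}|^2\leq\e\sum_j\sup_{I_j}|\mathbf L-\bar{\mathbf L}|^2\leq\e^2\int_0^\delta|L'|^2=o(1).
\end{equation}
We have $\Id-\sum_ja_ja_j^T=\int(\mathbf L-\bar{\mathbf L})(\mathbf L-\bar{\mathbf L})^T$. Together with Jensen's inequality, this gives
\begin{equation}\label{aj}
(1-o(1))\,\Id\leq\sum_ja_ja_j^T\leq\Id,\qquad\sum_j|a_j|^4\leq\e\int_0^\delta|L|^4=o(1).
\end{equation}
The remainder $R'_i=Q^0_i-S_i$ is
\begin{equation}\label{Rp}
R_i'=\e^{-1/2}\int_{t_0}^T(\mathbf L_t-\bar{\mathbf L}_t)\,\eta_t\,dt+\e^{-1/2}\sum_j\int_{I_j}\bar{\mathbf L}_t\big[\eta_t-\tilde g(y_i(t_j),r^\e_i(t))\big]dt.
\end{equation}
The last bracket is $O(\e)$. By (\ref{var}), (\ref{osc}) and (\ref{Bessel}), $\EE|R'|^2=o(1)$. Since $\Cov\,Q^0\leq C\,\Id$, we also have $|\Cov(Q^0,R')|^2\leq C\,\EE|R'|^2$. Therefore $S=(S_i)_i$ satisfies
\begin{equation}\label{mom}
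|\EE S|+|\Cov\,S-\Sigma|\leq C\delta+o(1).
\end{equation}

\emph{Step 4: smooth jump times.} We extract smooth variables from the chains by splitting, in the spirit of \cite{BC,BQ}. On one block, all transition probabilities of a channel are at least $c$. Suppose that channel $i$ starts $I_j$ in state $\xi_i^0$. On the event that it makes exactly one jump, to $\xi^1_i$, the jump time has density at least $c/h$. The law of its path therefore dominates $c'$ times the law of the path with this single jump at time $t_{j-1}+h(1+U)/2$. Here $U$ has density $\rho$ and $c'\in]0,1[$ is fixed.

We may thus construct the chains from independent variables $\omega_{ij}$ and $U_{ij}$, where $U_{ij}$ has density $\rho$. The variable $\omega_{ij}$ lists independent instructions, one for each starting state.
\begin{itemize}
\item For a state other than $\xi^0_i$, the instruction is a path on $I_j$ with the correct law.
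\item For $\xi_i^0$, with probability $c'$ it is the order to make the single jump above, with $U=U_{ij}$. Otherwise it is a path with the residual law.
\end{itemize}
The states at the times $t_j$ depend only on $\omega=(\omega_{ij})$. With probability at least $c$, all the instructions in $\omega_{ij}$ end in $\xi^1_i$. So each channel has the structure of Lemma \ref{lemB}.

Let $\chi_{ij}$ be the indicator that $U_{ij}$ is used. Then $\EE\chi_{ij}\geq c$ for $j\geq2$, and $|\Cov(\chi_{ij},\chi_{ik})|\leq C\varrho^{|j-k|}$ for some $\varrho<1$. Let $S'$ be the value of $S$ at $U=0$. We have exactly
\[
S_i=S'_i+\sum_j\chi_{ij}\nu_{ij}U_{ij}\,a_j,\qquad\nu_{ij}=\tfrac12\sqrt{h/\e}\,\big(g(y_i(t_j),\xi^0_i)-g(y_i(t_j),\xi_i^1)\big),
\]
with $c\leq|\nu_{ij}|\leq C$. Write this as $S=S'+AU$. The matrix $\Gamma=\frac1{11}AA^T$ is block diagonal, with blocks $\frac1{11}\sum_j\chi_{ij}\nu_{ij}^2a_ja_j^T$. By (\ref{aj}), for small $\e$,
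\begin{equation}\label{Gam}
\EE\Gamma\geq c\,\Id,\qquad\EE|\Gamma-\EE\Gamma|^2\leq C\sum_j|a_j|^4=o(1),\qquad\Cov\,S=\Cov\,S'+\EE\Gamma.
\end{equation}

\emph{Step 5: the Lipschitz constants of the remainders.} Fix $\omega$. Changing $U_{ij}$ by $\vartheta$ modifies one path on a subinterval of $I_j$ of length at most $\e|\vartheta|$. By (\ref{Rp}), the Lipschitz constant of $R'$ in $U_{ij}$ is at most
\[
C\sqrt\e\,\sup_{I_j}|\mathbf L-\bar{\mathbf L}|+C\e|a_j|.
\]
By Gronwall's lemma, $u^\e$ changes by at most $C\e|\vartheta|$, so $\zeta^\e$ changes by at most $C\sqrt\e|\vartheta|$. By (\ref{Bessel}), the Lipschitz constant of $R''$ in $U_{ij}$ is at most
\[
C\sqrt{\e\delta}+C\e\delta^{-1/4}\sup|L|.
\]
There are at most $C\delta/\e$ variables, and $\sum_j|a_j|^2\leq p$. By (\ref{small}) and (\ref{osc}), the constants $l_{ij}$ of $R=R'+R''$ satisfy $\sum l_{ij}^2\leq C\delta^2+o(1)$. We also know that $\EE|R|^2\leq C\sqrt\delta+o(1)$.

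\emph{Step 6: conclusion.} We pass successively through the following laws:
\[
Q^0+R''=S'+AU+R,\qquad S'+\NN(0,\Gamma),\qquad S'+\NN(0,\EE\Gamma),\qquad\NN(\EE S,\Cov\,S),\qquad\NN(0,\Sigma).
\]
The first passage costs $C\delta^{1/4}+o(1)$ in total variation. This follows from Lemma \ref{lemA}, applied conditionally on $\omega$, since $\Gamma\geq c\,\Id$ with probability $1-o(1)$. The second costs $o(1)$, by (\ref{Gauss}) conditionally on $\omega$ and by (\ref{Gam}). The third costs $o(1)$, by Lemma \ref{lemB} for each of the $N$ independent channels. The last costs $C\delta+o(1)$, by (\ref{Gauss}) and (\ref{mom}).
\end{proof}

\begin{proposition}\label{diff}
We have $\dtv(\tilde P^\e+\tilde Q^\e,\tilde P^\e+Z)+\dtv(P+Q,P+Z)\leq C\sqrt\delta+o(1)$.
\end{proposition}

\begin{proof}
After time $t_0$, replace $\bar g$ and $\sigma$ in the $i$-th term of the Langevin equation by smooth compactly supported functions which agree with them near $y_i([T-\delta_0,T])$. This is possible because $\sigma$ is smooth where it is positive. By Proposition \ref{weak}, it changes $\tilde u^\e$ with probability $o(1)$.

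Condition on $\FF_{t_0}$ and put $K_0=1+\|\tilde z^\e_{t_0}\|$. We have $\tilde Q^\e=Z'+R$, where $Z'_i=\int_{t_0}^T\mathbf L_t\,\sigma(y_i)\,dW_i$ has the law of $Z_i$, and
\[
R_i=\int_{t_0}^T\mathbf L_t\,\frac{\bar g(\tilde y_i^\e)-\bar g(y_i)}{\sqrt\e}\,dt+\int_{t_0}^T\mathbf L_t\big(\sigma(\tilde y^\e_i)-\sigma(y_i)\big)dW_i.
\]
The vector $\tilde y^\e$ solves a stochastic Volterra equation in $\R^N$ with smooth kernels $N^{-1}(e^{t\D}\phi_j,\phi_i)$. Its coefficients are bounded together with all their derivatives, and its noise carries a factor $\sqrt\e$. Its first two Malliavin derivatives solve linear equations with bounded coefficients and sources of order $\sqrt\e$. As in \cite[Section 2.2]{Nu}, the inequalities of Burkholder and Gronwall show that they are $O(\sqrt\e)$ in every $L^q$. They also give $\|\tilde y^\e(t)-y(t)\|_{L^4}\leq CK_0\sqrt\e$. Hence, uniformly in time,
\[
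\|\bar g(\tilde y_i^\e)-\bar g(y_i)\|_{2,4}+\|\sigma(\tilde y^\e_i)-\sigma(y_i)\|_{2,4}\leq CK_0\sqrt\e.
\]
We estimate the first integral in $R_i$ and its derivatives by (\ref{Bessel}). For the second we use Burkholder's inequality in Hilbert spaces and $\int_0^\delta|L|^2=p$. This gives
\[
\|R\|_{2,4}\leq CK_0\big(\sqrt\delta+\sqrt{\e p}\big).
\]
We multiply by $\Sigma^{-1/2}$, apply Lemma \ref{lemC}, and use $\EE K_0\leq C$.

For $Q$, the remainder is $\int_{t_0}^T\mathbf L_t\,\bar g'(y_i)\zeta_i\,dt$. Its conditional $\mathbb D^{2,4}$ norm is at most $C\sqrt\delta(1+\|z_{t_0}\|)$, and we conclude in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
The vector $P^\e$ consists of the coordinates $k\leq p$ of
\[
\mathbf P^\e=\big(X^\e_i(L_k1_{[\delta,T]})\big)_{i\leq N,\,k\geq1}.
\]
Define $\mathbf P$ in the same way from $X$. By Proposition \ref{weak}, the finite-dimensional laws of $\mathbf P^\e$ converge to those of $\mathbf P$. The coordinates $k>m$ have total second moment at most $C\sum_{k>m}\int_\delta^\infty L_k^2$. By Proposition \ref{muntz}, this tends to $0$ as $m\to\infty$. So $\mathbf P^\e$ converges in law to $\mathbf P$ in $\ell^2$.

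Couple these vectors so that the convergence holds in probability. Then (\ref{Gauss}) gives
\[
\dtv(P^\e+Z,P+Z)\leq\EE\min\big(1,C\|\mathbf P^\e-\mathbf P\|_{\ell^2}\big)=o(1).
\]
The same holds for $\tilde P^\e$. By Propositions \ref{jump} and \ref{diff}, the laws of $P^\e+Q^\e$, $\tilde P^\e+\tilde Q^\e$ and $P+Q$ are within $C\delta^{1/4}+o(1)$ of each other. By (\ref{modes}), one linear map sends these vectors to $\Pi_pz^\e_T$, $\Pi_p\tilde z^\e_T$ and $\Pi_pz_T$. Thus
\[
\limsup_{\e\to0}\big(D_\e(p)+\tilde D_\e(p)\big)\leq C\delta^{1/4}.
\]
We let $\delta$ go to $0$.
\end{proof}

\section{Example}\label{Ex}

Consider the mollified version of the Morris-Lecar model without calcium current, the example simulated in \cite{GT2}. A potassium channel opens at rate $a(y)/\e$ and closes at rate $b(y)/\e$, where $a$ and $b$ are smooth and bounded between positive constants. When open, it carries the current $c_{\rm K}(v_{\rm K}-y)$, with $c_{\rm K}>0$. At fixed potential, it is open with probability $q=a/(a+b)$.

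Let $\eta$ be as in Section \ref{Sing} and $t_1\leq t_2\leq t_3$. The Markov property gives
\begin{align*}
\EE(\eta_{t_1}\eta_{t_2})&=c_{\rm K}^2(v_{\rm K}-y)^2\,q(1-q)\,e^{-(a+b)(t_2-t_1)},\\
\EE(\eta_{t_1}\eta_{t_2}\eta_{t_3})&=c_{\rm K}^3(v_{\rm K}-y)^3\,q(1-q)(1-2q)\,e^{-(a+b)(t_3-t_1)}.
\end{align*}
After integration,
\[
\sigma^2(y)=2c_{\rm K}^2(v_{\rm K}-y)^2\frac{ab}{(a+b)^3},\qquad\gamma(y)=6c_{\rm K}^3(v_{\rm K}-y)^3\frac{ab(b-a)}{(a+b)^5}.
\]
For generic $\kappa$, Corollary \ref{cor} therefore applies under two conditions on the averaged solution at time $T$: no channel is at the reversal potential $v_{\rm K}$, and some channel has an open probability different from $1/2$. In that case, the central limit theorem and the Langevin approximation hold in total variation on the first $p$ modes exactly when $p=o\big((\e\log(1/\e))^{-1/3}\big)$.

\end{document}
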